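\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{cite}

\newtheorem{ass}{Assumption}
\newtheorem{rmk}{Remark}
\newtheorem{dfn}{Definition}
\newtheorem{lmm}{Lemma}
\newtheorem{thm}{Theorem}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\BV}{\mathrm{BV}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\size}{\operatorname{size}}
\newcommand{\Solve}{\mathtt{Solve}}
\newcommand{\Update}{\mathtt{Update}}
\newcommand{\Halve}{\mathtt{Halve}}

\title{A Horizon Halving Method for Input Constrained Suboptimal MPC\\ with Polylogarithmic Work per Sample on Fine Time Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suboptimal model predictive control (MPC) usually performs at least one optimizer iteration per sample, so its cost grows at least linearly with the number $N$ of prediction stages. This paper shows that, for a horizon of fixed duration, a polylogarithmic cost is enough. We treat control affine models with box input constraints, a diagonal input weight and quadratically penalized state constraints. We assume a Lipschitz solution branch, a second order coercivity condition, an accurate initial guess and a bounded state velocity. Strict complementarity is not assumed and the active set may change arbitrarily often. We construct a deterministic dynamic compensator, with a tuning parameter $K$, that uses $O(K\log^2N)$ operations in every sample. Its input-to-state gain from the state increments to the control error is $O(K^{-1}\log^3N)$. Up to logarithmic factors, this trade-off is worst-case optimal among deterministic methods that access the problem through evaluations and have limited preprocessing. If the ideal loop has a Lipschitz exponential Lyapunov function, then for large $N$ the compensator preserves robust exponential stability on the same sublevel set.
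\end{abstract}

\section{Introduction}

Model predictive control (MPC) \cite{rawlings} computes each input from an optimal control problem (OCP). When the plant is sampled quickly, a horizon of given duration contains a large number $N$ of stages. The OCP therefore grows exactly when less time is available to solve it.

Suboptimal MPC spreads the optimization over time. Liao-McPherson, Nicotra and Kolmanovsky \cite{sspc} modelled a semismooth predictor-corrector method as a dynamic compensator, driven by the state increment $\Delta x$ and producing a deviation $d$ from the ideal input. They studied its input-to-state stability (ISS) gain as a function of the iteration count and left the role of the sampling period open. Their viewpoint raises a basic question: how much computation does a given gain require as the sampling period shrinks?

Related guarantees are available for gradient methods \cite{graichen}, for the real-time iteration and time distributed sequential quadratic programming \cite{rti,tdo}, and for general convergent optimizers under fast sampling \cite{zanelli,digregorio}. Their unit of work is a full iteration, which visits all $N$ stages. Slowing such a scheme down to $W$ operations per sample makes it act on measurements that are about $N/W$ samples old.

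Several techniques reduce the cost of an iteration. Multi-level iterations \cite{bock,frey} refresh different parts of a quadratic program at different rates. Their cheapest level is a linear feedback while the active set is unchanged, but a change of active set involves the full program. Coarse prediction grids \cite{shin} shrink the OCP but alter the control law. Parallel factorizations \cite{nielsen} reduce latency but not total work. To our knowledge, no published method tracks the ideal law through arbitrary active set changes with a gain independent of $N$ and polylogarithmic work per sample.

This paper makes three contributions. First, we give such a method. The product of its gain and its worst-case work per sample is $O(\log^5N)$ (Theorem~\ref{thm:iss}). Second, we use a small gain argument to show that, for large $N$, it preserves an exponential stability certificate of the ideal loop (Theorem~\ref{thm:cl}). Third, we show that a deterministic method making $W\le cN$ evaluations per sample, after limited preprocessing, has worst-case gain at least $c/W$ (Theorem~\ref{thm:low}). The upper bounds concern control affine models with box input constraints and penalized state constraints, near a coercive Lipschitz solution branch. Hard state and terminal constraints are not covered.

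The method keeps copies of the OCP with $K,2K,4K,\ldots,N$ stages and refreshes them every $1,2,4,\ldots,N/K$ samples. The coarse copies carry defect corrections, as in nonlinear multigrid \cite{brandt,nash}. The schedule is borrowed from dynamic data structures \cite{overmars}. The obstacle is nonsmoothness: a subsampled grid does not know what fraction of the fine constraints is about to switch. Our main idea is to give the coarse stages a rearranged subset of the fine constraint margins, chosen to have small discrepancy in the plane of time and margin. The coarse problem then reproduces the response of the fine one with a small \emph{relative} error, for all perturbation sizes at once.

\section{Problem setting and Control Strategy}

We scale time so that the horizon has length one. Let $N\ge2$ be a power of two, let $h=1/N$, and consider the plant
\begin{equation}\label{eq:plant}
x_{k+1}=x_k+h\big(f(x_k)+B(x_k)u_k+\omega_k\big).
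\end{equation}
Here $x_k\in\reals^{n_x}$, $\omega_k$ is a disturbance, and $u_k\in U$, where $U\subseteq\reals^{n_u}$ is a product of closed intervals. The OCP is
\begin{subequations}\label{eq:ocp}
\begin{align}
\min_{\xi,u}~~&V_f(\xi_N)+h\sum_{i=0}^{N-1}l(\xi_i,u_i),\\
\mathrm{s.t.}~~&\xi_{i+1}=\xi_i+h\big(f(\xi_i)+B(\xi_i)u_i\big),\\
&\xi_0=x,\quad u_i\in U,\quad i=0,\ldots,N-1,
\end{align}
\end{subequations}
with stage cost
\[
l(\xi,u)=q(\xi)+\tfrac12|u|^2+\tfrac12|\max(g(\xi),0)|^2 .
\]
The last term penalizes violations of $g(\xi)\le0$, where $g:\reals^{n_x}\to\reals^{n_c}$. Any positive diagonal input weight reduces to this form by scaling $u$.

\begin{ass}\label{ass:smooth}
The functions $f,B,q,g,V_f$ have locally Lipschitz second derivatives.
\end{ass}

Let $w=(u,\lambda)$, let $\Pi$ be the projection onto $U\times[0,\infty)^{n_c}$, and define
\begin{align*}
H(\xi,p,w)&=q(\xi)+p^T(f(\xi)+B(\xi)u)+\lambda^Tg(\xi),\\
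\sigma(\xi,p)&=\big(-B(\xi)^Tp,\;g(\xi)\big).
\end{align*}
The Karush-Kuhn-Tucker (KKT) conditions of \eqref{eq:ocp} are the semismooth equations
\begin{subequations}\label{eq:kkt}
\begin{gather}
\xi_{i+1}=\xi_i+h\nabla_pH(\xi_i,p_i,w_i),\\
p_{i-1}=p_i+h\nabla_\xi H(\xi_i,p_i,w_i),\\
w_i=\Pi\sigma(\xi_i,p_i),
\end{gather}
\end{subequations}
with $\xi_0=x$ and $p_{N-1}=\nabla V_f(\xi_N)$. After eliminating the states, set
\begin{multline}\label{eq:lag}
\mathcal L(u,\lambda)=V_f(\xi_N)+h\sum_{i=0}^{N-1}\Big(q(\xi_i)+\tfrac12|u_i|^2\\
+\lambda_i^Tg(\xi_i)-\tfrac12|\lambda_i|^2\Big),
\end{multline}
and write $\|v\|_2^2=h\sum_i|v_i|^2$.

\begin{ass}\label{ass:reg}
There are a compact set $X$, constants $L\ge1$ and $\theta\in(0,1]$, and solutions $(\xi^*,p^*,w^*)(x)$ of \eqref{eq:kkt} for $x\in X$, with all entries bounded by $L$, such that for all $x,x'\in X$ and all $v$,
\begin{gather*}
\|w^*(x)-w^*(x')\|_2\le L|x-x'|,\\
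v^T\nabla^2_{uu}\mathcal L(w^*(x))\,v\ge\theta\|v\|_2^2 .
\end{gather*}
\end{ass}

\begin{rmk}
This is a coercivity condition of the kind used in the stability theory of optimal control \cite{dontchev}. It places no restriction on which constraints are active or weakly active. Suppose $f$ is affine, $B$ is constant, $U$ is compact, and $q$, $V_f$ and the components of $g$ are convex. Then the reduced cost is strongly convex, and the assumption holds on every compact $X$ with $\theta=1$ and $L$ independent of $N$.
\end{rmk}

The ideal feedback law is $k_{mpc}(x)=u_0^*(x)$. A compensator receives an initial guess $w_{\rm init}$, reads $x_0,x_1,\ldots$, and causally produces $u_0,u_1,\ldots$. We write
\begin{gather*}
d_k=u_k-k_{mpc}(x_k),\qquad \Delta x_k=x_{k+1}-x_k,\\
e_0=\|w_{\rm init}-w^*(x_0)\|_2 .
\end{gather*}
An \emph{operation} is a real arithmetic operation, a comparison, or an evaluation of the problem functions and their first derivatives at one point.

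All constants below, including the generic constant $C$, may depend on the dimensions, on $U$ and $X$, on the constants in the assumptions, and on local bounds and Lipschitz constants for the problem functions and their first two derivatives. They do not otherwise depend on $N$, and never on the tuning parameter $K$. Logarithms are to base two.

Section~\ref{ss:back} fixes notation and Section~\ref{ss:method} presents the method. Its gain is bounded in Section~\ref{ss:iss} and the loop is closed in Section~\ref{ss:cl}. Section~\ref{ss:low} proves the lower bound.

\section{Background}\label{ss:back}

We measure a compensator by a linear ISS estimate \cite{jiang} on its output error.

\begin{dfn}
A compensator has \emph{gain} $\gamma$ on a class of state sequences and initial guesses if there is a sequence $b_k\to0$ such that, on this class,
\[
|d_k|\le b_ke_0+\gamma\max_{i<k}|\Delta x_i|\quad\text{for all }k\ge0 .
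\]
\end{dfn}

For a power of two $M\le N$, let $S_M$ denote the functions on $[0,1)$ that are constant on each cell $[i/M,(i+1)/M)$. Then $S_M\subseteq S_N$, and we identify sequences of length $N$ with elements of $S_N$. Besides the $L^1$, $L^2$ and $L^\infty$ norms we use
\[
\|v\|_{\BV}=\|v\|_\infty+\mathrm{TV}(v),\qquad
\|v\|_*=\max_{t\in[0,1]}\Big|\int_0^tv\Big|,
\]
where $\mathrm{TV}$ is the total variation. For vector valued functions, $\|\cdot\|_\infty$ is the maximum over the components, while $\|\cdot\|_1$ and $\mathrm{TV}$ are summed over them. Summation by parts gives
\begin{equation}\label{eq:parts}
\|\psi v\|_*\le C\|\psi\|_{\BV}\|v\|_* .
\end{equation}

Let $z=(\xi,\zeta,p)$, where $\zeta$ stands for the terminal state, and write $\sigma(z)=\sigma(\xi,p)$. Define $Ex=(x,x,0)$ and
\[
F(z,w)=\big(\nabla_pH,\nabla_\xi H,\nabla V_f(\zeta)\big)=F_0(z)+F_1(z)w .
\]
The maps $F_0,F_1,\sigma$ have locally Lipschitz derivatives. For $t\in[i/M,(i+1)/M)$ let
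\[
A_M(a,b,c)(t)=\Big(\int_0^{\frac iM}a,\;\int_0^1a,\;\int_0^1c+\int_{\frac{i+1}M}^1b\Big).
\]
The conditions \eqref{eq:kkt} then read
\begin{equation}\label{eq:fix}
z=Ex+A_NF(z,w),\qquad w=\Pi\sigma(z).
\end{equation}
We denote the solution from Assumption~\ref{ass:reg} by $(z^*(x),w^*(x))$. Directly from the definition of $A_M$,
\begin{gather}
\|A_Mv\|_\infty\le C\|v\|_*,\qquad \|A_Mv\|_{\BV}\le C\|v\|_1,\label{eq:A1}\\
\|(A_M-A_N)v\|_\infty\le C\min\Big\{\frac{\|v\|_\infty}M,\frac{\|v\|_2}{\sqrt M}\Big\}.\label{eq:A2}
\end{gather}

For $r,w\in S_N$, the equation $z=r+A_MF(z,w)$ has a unique solution $Z_M(r,w)$. Indeed, $\nabla_pH$ depends only on $\xi$ and $u$, so a forward recursion yields $\xi$ and $\zeta$, and a backward recursion then yields $p$. Given also $c\in S_N$, define the projected iteration
\begin{equation}\label{eq:T}
T_{M,r,c}(w)=\Pi\big(w-\alpha\,[\,w-c-\sigma(Z_M(r,w))\,]\big).
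\end{equation}
For $\alpha>0$ its fixed points are the solutions of $w=\Pi(c+\sigma(Z_M(r,w)))$. If $r,c,w\in S_M$, then one iteration stays in $S_M$ and costs $O(M)$ operations.

The next lemma says that \eqref{eq:T} is well behaved on every sufficiently fine grid. It is proven in the appendix.

\begin{lmm}\label{lmm:reg}
Under Assumptions~\ref{ass:smooth} and \ref{ass:reg} there are constants $\kappa_0,\kappa_1,\alpha,M_0>0$ and $\beta\in(0,1)$ with the following properties. Let $M_0\le M\le N$, $x^\circ\in X$, $z^\circ=z^*(x^\circ)$ and $w^\circ=w^*(x^\circ)$. Let $r,r'\in S_N$ be within $\kappa_0$ of $Ex^\circ$ in $\|\cdot\|_\infty$, and let $w,w'\in S_N$ be within $\kappa_0$ of $w^\circ$ in $\|\cdot\|_2$.

(a) We have $\|Z_M(r,w)\|_\infty\le C$ and
\begin{multline*}
\|Z_M(r,w)-Z_M(r',w')\|_\infty\\
\le C\big(\|r-r'\|_\infty+\|w-w'\|_2\big).
\end{multline*}

(b) For every $c\in S_N$,
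\[
\|T_{M,r,c}(w)-T_{M,r,c}(w')\|_2\le\beta\|w-w'\|_2 .
\]

(c) If $z\in S_N$ and $\|z-z^\circ\|_\infty\le\kappa_1$, then
\[
\|z-z^\circ\|_\infty\le C\|z-Ex^\circ-A_NF(z,\Pi\sigma(z))\|_\infty .
\]
\end{lmm}

By part (a) and boundedness, $z^*$ is Lipschitz on $X$ in $\|\cdot\|_\infty$. Hence $k_{mpc}$ is Lipschitz too. We fix $\alpha$ as in the lemma and let $\ell=O(\log N)$ be the least integer with $\beta^\ell\le h/4$.

\section{The horizon halving method}\label{ss:method}

A \emph{plan} of resolution $M$ is a triple $\PP=(\bar x,\bar z,y)$ with $\bar x\in\reals^{n_x}$ and $\bar z,y\in S_M$. Here $\bar z$ approximates $z^*(\bar x)$, and $y$ holds the inputs and multipliers before projection. Thus $y$ records how far each constraint is from switching. The horizon halving (HH) method is built from three routines.

The routine $\Solve(w,x)$ applies $T_{N,Ex,0}$ to $w$ a total of $\ell$ times. It stores the result $w^\ell$ as its next warmstart and returns the plan $(x,z,\sigma(z))$, where $z=Z_N(Ex,w^\ell)$.

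The routine $\Update(\PP,x)$ moves a plan to a new state. It forms the defects
\begin{equation}\label{eq:defect}
\begin{split}
r&=\bar z+E(x-\bar x)-A_MF(\bar z,\Pi y),\\
c&=y-\sigma(\bar z),
\end{split}
\end{equation}
and applies $T_{M,r,c}$ to $w^0=\Pi y$ a total of $\ell$ times. It returns $(x,z^+,y^+)$, where $z^+=Z_M(r,w^\ell)$ and $y^+=c+\sigma(z^+)$.

The routine $\Halve(\PP)$ turns a plan of resolution $2M$ into a plan $(\bar x,\hat z,\hat y)$ of resolution $M$. On each pair of cells, $\hat z$ takes the left value of $\bar z$. The same rule would be unsuitable for $y$. If its entries lay alternately just inside and just outside a bound, the coarse plan would see all of these constraints as inactive, although half of them are active.

Instead, each scalar component of $y$ is treated as follows. Sort its $2M$ values and call those of even rank the \emph{candidates} of $[0,1)$. Now let $I$ be a dyadic interval with sorted values $y_{(1)}\le\dots\le y_{(2m)}$ on its $2m$ fine cells, and with candidates $\hat y_{(1)}\le\dots\le\hat y_{(m)}$. Ties are ordered by cell index. If $m=1$, set $\hat y=\hat y_{(1)}$ on $I$. Otherwise, for $i=1,\ldots,m$:
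\begin{itemize}
\item If the cells of $y_{(2i-1)}$ and $y_{(2i)}$ lie in the same half of $I$, pass $\hat y_{(i)}$ to that half.
\item If not, call $i$ \emph{mixed}. Pass the candidates with mixed indices alternately to the left and right halves.
\end{itemize}
Then recurse on both halves. Each half contains an even number $m$ of fine cells. The number of mixed indices is therefore even, and each half receives exactly $m/2$ candidates. The sorted lists are inherited, so the procedure takes $O(M\log M)$ operations and $O(M)$ memory.

\begin{lmm}\label{lmm:disc}
Let $M\ge2$, let $y\in S_{2M}$ be scalar, and set $\Delta_M=\log^2(2M)/M$. Then
\begin{equation}\label{eq:disc}
\|\mathbf 1[y\le s]-\mathbf 1[\hat y\le s]\|_*\le\Delta_M\quad\text{for all }s\in\reals .
\end{equation}
If $\chi$ is the projection onto a closed interval or the absolute value, and $b\in S_N$, then
\begin{gather}
\|\chi(y)-\chi(\hat y)\|_*\le2\Delta_M\|y\|_\infty,\label{eq:kh0}\\
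\begin{split}
\big\|[\chi(y+b)-\chi(y)]-[\chi(\hat y+b)&-\chi(\hat y)]\big\|_*\\
&\le2\Delta_M\|b\|_{\BV}.
\end{split}\label{eq:kh}
\end{gather}
\end{lmm}

\begin{proof}
Fix $s$. For a dyadic interval $I$, let $a_I$ be the number of its fine values that are at most $s$. Let $\hat a_I$ be the corresponding number of candidates. For $I=[0,1)$ we have $|a_I-2\hat a_I|\le1$.

Let $I'$ be a half of $I$. Let $n(i)$ count the cells of $I'$ among the first $i$ sorted cells of $I$. Let $\hat n(i)$ count the candidates passed to $I'$ among the first $i$ candidates of $I$. The function $n$ is $1$-Lipschitz, and alternation gives $|n(2i)-2\hat n(i)|\le1$. Since $a_{I'}=n(a_I)$ and $\hat a_{I'}=\hat n(\hat a_I)$,
\[
|a_{I'}-2\hat a_{I'}|\le|n(a_I)-n(2\hat a_I)|+1\le|a_I-2\hat a_I|+1 .
\]
Thus $|a_I-2\hat a_I|\le\log(2M)$ throughout the recursion.

The candidates of $I$ are exactly the values of $\hat y$ on $I$. The integral of $\mathbf 1[y\le s]-\mathbf 1[\hat y\le s]$ over $I$ is therefore $(a_I-2\hat a_I)/(2M)$. Any interval $[0,t)$ is a union of at most $\log M$ such dyadic intervals and part of one coarse cell. That part contributes at most $1/M$, and \eqref{eq:disc} follows.

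Let $Y=\|y\|_\infty$, which also bounds $\hat y$. Then \eqref{eq:kh0} follows from \eqref{eq:disc} and the identity
\[
\chi(y)=\chi(Y)-\int_{-Y}^Y\chi'(s)\mathbf 1[y\le s]\,ds .
\]

For \eqref{eq:kh}, define for $a\in\reals$
\[
D_i(a)=\int_0^{ih}\big[\chi(y+a)-\chi(y)-\chi(\hat y+a)+\chi(\hat y)\big].
\]
The derivative $\chi'$ is a step function whose jumps have total size at most two. By \eqref{eq:disc}, $D_i$ is $2\Delta_M$-Lipschitz, and $D_i(0)=0$. If $b_i$ is the value of $b$ on $[ih,(i+1)h)$, then the integral over $[0,mh]$ of the function in \eqref{eq:kh} equals
\[
D_m(b_{m-1})+\sum_{i=1}^{m-1}\big[D_i(b_{i-1})-D_i(b_i)\big].
\]
This is at most $2\Delta_M\|b\|_{\BV}$ in absolute value.
\end{proof}

\begin{rmk}
Halving a planar point set with polylogarithmic discrepancy for rectangles is classical, and better exponents are known \cite{abn,bansal}. The construction above is used because it is deterministic, takes nearly linear time and leaves one value in each coarse cell. Estimate \eqref{eq:kh} is of Koksma-Hlawka type. Its right-hand side is proportional to $b$, however close $y$ is to a kink of $\chi$.
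\end{rmk}

We can now state the method. Choose a power of two $K\le N$ and let $J=\log(N/K)$. For $j=0,\ldots,J$, register $j$ holds a plan of resolution $2^jK$. At each sample $k\ge0$ the compensator does the following.
\begin{enumerate}
\item If $k>0$, every level $j$ such that $2^j$ divides $k$ writes the result of its finished job to register $j$.
\item Every level $j$ such that $2^j$ divides $k$ starts a new job. For $j=J$ the job is $\Solve(w,x_k)$ with the stored warmstart $w$. For $j<J$ it is $\Halve(\Update(\PP,x_k))$, where $\PP$ is the plan in register $j+1$.
\item The compensator computes $(x_k,z,y)=\Update(\PP,x_k)$ for the plan $\PP$ in register $0$. It outputs the input component of $\Pi\sigma(z(0))$ as $u_k$.
\item Every level $j$ performs a fraction $2^{-j}$ of the operations allotted to its current job.
\end{enumerate}
Before time zero, the registers are filled by running one job per level at the state $x_0$, in the order $j=J,\ldots,0$, starting from $w_{\rm init}$.

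\section{ISS properties of the HH method}\label{ss:iss}

We first bound the errors introduced by $\Update$ and $\Halve$ and then sum them over the levels. For a plan $\PP=(\bar x,\bar z,y)$ and $v\in S_N$, define the \emph{response}
\begin{multline}\label{eq:resp}
R_\PP(v)=A_N\Big[F\big(\bar z+v,\Pi(y+\sigma(\bar z+v)-\sigma(\bar z))\big)\\
-F(\bar z,\Pi y)\Big].
\end{multline}
Let $\PP^+=\Update(\PP,x)$ have increment $\eta=z^+-\bar z$. Then $y^+=y+\sigma(\bar z+\eta)-\sigma(\bar z)$, so
\begin{equation}\label{eq:cocycle}
R_\PP(\eta+v)=R_\PP(\eta)+R_{\PP^+}(v).
\end{equation}

Fix $x^\circ\in X$, with $z^\circ$ and $w^\circ$ as in Lemma~\ref{lmm:reg}, and set
\begin{align*}
\dist(\PP)&=\|\bar z-z^\circ\|_\infty+\|y-\sigma(z^\circ)\|_1,\\
\size(\PP)&=\|\bar z\|_{\BV}+\|y\|_\infty .
\end{align*}
By Lemma~\ref{lmm:reg}(a) and \eqref{eq:A1}, there is a constant $\Lambda$ such that $(x^\circ,z,\sigma(z))$ has size at most $\Lambda-1$ whenever $z=Z_N(Ex^\circ,w)$ and $\|w-w^\circ\|_2\le\kappa_0$. The next two lemmas use Assumptions~\ref{ass:smooth} and \ref{ass:reg}.

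\begin{lmm}\label{lmm:update}
There are constants $\kappa_2,M_2>0$ with the following property. Let $\PP$ have resolution $M\ge M_2$, $\size(\PP)\le\Lambda$ and $\dist(\PP)\le\kappa_2$. Let $\delta=|x-\bar x|\le\kappa_2$. Then the output of $\Update(\PP,x)$ satisfies
\begin{gather}
\|\eta\|_{\BV}+\|y^+-y\|_\infty\le C\delta,\label{eq:up1}\\
\|\eta-E(x-\bar x)-R_\PP(\eta)\|_\infty\le C\delta/M .\label{eq:up2}
\end{gather}
\end{lmm}

\begin{proof}
Let $r,c$ be given by \eqref{eq:defect} and let $\bar r=r-E(x-\bar x)$. Since $y$ and $\sigma(z^\circ)$ are bounded,
\[
\|w^0-w^\circ\|_2\le\|y-\sigma(z^\circ)\|_2\le C\sqrt{\kappa_2}.
\]
By \eqref{eq:fix},
\[
\bar r-Ex^\circ=\bar z-z^\circ+A_NF(z^\circ,w^\circ)-A_MF(\bar z,w^0).
\]
By \eqref{eq:A1} and \eqref{eq:A2}, both $r$ and $\bar r$ are thus within $C(\kappa_2+1/M)$ of $Ex^\circ$. For suitable $\kappa_2$ and $M_2\ge M_0$, these three distances are at most $\kappa_0/2$.

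We have $\bar z=Z_M(\bar r,w^0)$ and $w^0=\Pi(c+\sigma(\bar z))$, so $w^0$ is a fixed point of $T_{M,\bar r,c}$. Lemma~\ref{lmm:reg}(a) then gives $\|T_{M,r,c}(w^0)-w^0\|_2\le C\delta$. Decrease $\kappa_2$ so that $C\delta/(1-\beta)\le\kappa_0/2$. By Lemma~\ref{lmm:reg}(b), the iterates stay within $C\delta/(1-\beta)$ of $w^0$. They converge to a fixed point $w^\infty$, and $\|w^\ell-w^\infty\|_2\le Ch\delta$. Since $w^\infty=\Pi(c+\sigma(Z_M(r,w^\infty)))$, this implies
\begin{equation}\label{eq:inexact}
\|w^\ell-\Pi y^+\|_2\le Ch\delta .
\end{equation}

Lemma~\ref{lmm:reg}(a) also gives $\|\eta\|_\infty\le C\delta$, and hence $\|y^+-y\|_\infty\le C\delta$. Moreover,
\[
\eta=E(x-\bar x)+A_M\big[F(z^+,w^\ell)-F(\bar z,w^0)\big].
\]
The bracket has $L^1$ norm at most $C\delta$, so \eqref{eq:A1} yields \eqref{eq:up1}. By \eqref{eq:inexact}, replacing $w^\ell$ with $\Pi y^+$ changes the right-hand side by at most $Ch\delta$. The new bracket has $L^\infty$ norm at most $C\delta$. By \eqref{eq:A2}, replacing $A_M$ with $A_N$ then costs at most $C\delta/M$. This proves \eqref{eq:up2}.
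\end{proof}

\begin{lmm}\label{lmm:halve}
Let $\PP$ have resolution $2M\ge4$ and $\size(\PP)\le\Lambda$, and let $\hat\PP=\Halve(\PP)$. Then $\size(\hat\PP)\le\size(\PP)$ and $\dist(\hat\PP)\le\dist(\PP)+C\Delta_M$. For all $v\in S_N$ with $\|v\|_{\BV}\le1$,
\begin{equation}\label{eq:halve}
\|R_\PP(v)-R_{\hat\PP}(v)\|_\infty\le C\Delta_M\|v\|_{\BV}.
\end{equation}
\end{lmm}

\begin{proof}
The size cannot increase, because $\hat z$ is a subsequence of $\bar z$ and each component of $\hat y$ takes its values from the same component of $y$.

By \eqref{eq:kkt}, $z^\circ$ changes by at most $Ch$ between neighbouring cells. Hence $\|\hat z-z^\circ\|_\infty\le\|\bar z-z^\circ\|_\infty+C/M$ and $\|\sigma(z^\circ)\|_{\BV}\le C$. Apply \eqref{eq:kh0} and \eqref{eq:kh} to each component, with $\chi=|\cdot|$ and $b=-\sigma(z^\circ)$. This gives
\[
\|\hat y-\sigma(z^\circ)\|_1\le\|y-\sigma(z^\circ)\|_1+C\Delta_M,
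\]
which proves the bound on $\dist(\hat\PP)$.

For $\varphi\in\{F_0,F_1,\sigma\}$ write $\varphi^v=\varphi(\bar z+v)-\varphi(\bar z)$. On bounded sets this expression is $C$-Lipschitz in $v$ and $C|v|$-Lipschitz in $\bar z$. Therefore $\|\varphi^v\|_{\BV}\le C\|v\|_{\BV}$. The bracket in \eqref{eq:resp} equals
\begin{equation}\label{eq:split}
F_0^v+F_1^v\,\Pi y+F_1(\bar z+v)\big[\Pi(y+\sigma^v)-\Pi y\big].
\end{equation}

First replace $y$ with $\hat y$ in \eqref{eq:split}, recalling that $\Pi$ acts componentwise. By \eqref{eq:parts} and \eqref{eq:kh0}, the second term changes by at most $C\Delta_M\|v\|_{\BV}$ in $\|\cdot\|_*$. The same holds for the third term, by \eqref{eq:parts}, \eqref{eq:kh} with $b=\sigma^v$, and $\|F_1(\bar z+v)\|_{\BV}\le C$.

Next replace $\bar z$ with $\hat z$. Each term changes pointwise by at most $C|v|\,|\bar z-\hat z|$, and $\|\bar z-\hat z\|_1\le\mathrm{TV}(\bar z)/(2M)$. The total change of \eqref{eq:split} is thus at most $C\Delta_M\|v\|_{\BV}$ in $\|\cdot\|_*$. Now \eqref{eq:A1} gives \eqref{eq:halve}.
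\end{proof}

\begin{thm}\label{thm:iss}
Let Assumptions~\ref{ass:smooth} and \ref{ass:reg} hold. There are constants $\kappa,K_*,C>0$, with $\kappa K_*\ge1$, such that the following holds for every power of two $K\in[K_*,N]$.

The HH method uses at most $CK\log^2N$ operations in each sample. It stores at most $CN$ numbers, and its initialization takes at most $CN\log N$ operations.

If $e_0\le\kappa$, and if $x_k\in X$ and $|\Delta x_k|\le\kappa Kh$ for all $k$, then $u_k\in U$ and
\begin{multline}\label{eq:main}
|d_k|\le Ch\,2^{-Khk}e_0\\
+\frac{C\log^2N}K\sum_{i=1}^k\frac{2^{-Khi}}i\,|\Delta x_{k-i}| .
\end{multline}
In particular, the method has gain $C\log^3N/K$ on this class.
\end{thm}

\begin{proof}
A job of level $j$ costs $O(2^jK\log N)$ operations and is spread over $2^j$ samples. There are at most $1+\log N$ levels, and step 3 costs $O(K\log N)$. This gives the bounds on work and storage. The inclusion $u_k\in U$ holds by construction. We prove \eqref{eq:main} in four steps.

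\emph{Step 1: the finest level.} Let $\varepsilon_m$ be the $L^2$ distance from $w^*(x_{m2^J})$ to the final iterate of the $\Solve$ job started at time $m2^J$. For $m=0$, take the larger of this distance and that of the initialization. Since $2^JKh=1$, the state moves by at most $\kappa$ in $2^J$ samples. Suppose $(1+2L)\kappa\le\kappa_0$. Then Lemma~\ref{lmm:reg}(b) and induction give $\varepsilon_0\le he_0/4$ and
\[
\varepsilon_m\le\tfrac h4\big(\varepsilon_{m-1}+L|x_{m2^J}-x_{(m-1)2^J}|\big)\le(1+L)\kappa .
\]
Unrolling the recursion,
\begin{equation}\label{eq:top}
\varepsilon_m\le h4^{-m}e_0+Lh\sum_{i<m2^J}4^{-(m-Khi)}|\Delta x_i| .
\end{equation}

\emph{Step 2: the plans behind $u_k$.} Fix $k$. Let $\PP_0$ be the plan used to compute $u_k$. For $j=1,\ldots,J$, let $\PP_j$ be the plan read by the job that produced $\PP_{j-1}$. Let $t_j$ be the starting time of the job that produced $\PP_j$, with $t_j=0$ for the initialization, and set $t_{-1}=k$. The schedule gives $0\le t_{j-1}-t_j<2^{j+1}$, so $k-t_j<2^{j+2}$. Define
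\[
\PP_j^+=\Update(\PP_j,x_{t_{j-1}}),\qquad s_j=\sum_{i=t_j}^{k-1}|\Delta x_i| .
\]
Then $\PP_{j-1}=\Halve(\PP_j^+)$ for $j\ge1$, and $s_j\le4\kappa$. Let $\eta_j$ be the increment of the update from $\PP_j$ to $\PP_j^+$.

Take $x^\circ=x_{t_J}$, and write $t_J=m2^J$ and $\PP_J=(x^\circ,\bar z,\sigma(\bar z))$. Then $\size(\PP_J)\le\Lambda-1$ and $\dist(\PP_J)\le C\varepsilon_m\le C\kappa$. Apply Lemmas~\ref{lmm:update} and \ref{lmm:halve} for $j=J,\ldots,0$. As long as their hypotheses hold, the updates add at most $Cs_J$ in total to $\size$ and to $\dist$. The halvings add nothing to $\size$, and add at most
\[
C\sum_{j\ge0}\Delta_{2^jK}\le C\log^2(2K)/K
\]
to $\dist$. For small $\kappa$ and large $K_*$, induction shows that the hypotheses hold at every level. Moreover, $v_j=\eta_0+\dots+\eta_j$ satisfies
\begin{equation}\label{eq:vj}
\|v_j\|_{\BV}\le Cs_j\le1 .
\end{equation}

\emph{Step 3: the residual.} Define
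\[
\rho_j=v_j-E(x_k-x_{t_j})-R_{\PP_j}(v_j).
\]
By \eqref{eq:up2}, $\|\rho_0\|_\infty\le Cs_0/K$. For $j\ge1$, identity \eqref{eq:cocycle} gives
\begin{align*}
\rho_j-\rho_{j-1}={}&\big[\eta_j-E(x_{t_{j-1}}-x_{t_j})-R_{\PP_j}(\eta_j)\big]\\
&+\big[R_{\PP_{j-1}}(v_{j-1})-R_{\PP_j^+}(v_{j-1})\big].
\end{align*}
The errors of the different levels therefore add without being amplified. By \eqref{eq:up2}, \eqref{eq:halve} and \eqref{eq:vj},
\begin{equation}\label{eq:rho}
\|\rho_J\|_\infty\le\frac{C\log^2N}K\sum_{j=0}^J2^{-j}s_j .
\end{equation}

Consider $z=\bar z+v_J\in S_N$, a function that the method never forms. Because the last entry of $\PP_J$ is $\sigma(\bar z)$,
\begin{multline*}
z-Ex_k-A_NF(z,\Pi\sigma(z))\\
=\rho_J+\big[\bar z-Ex^\circ-A_NF(\bar z,\Pi\sigma(\bar z))\big].
\end{multline*}
The bracket vanishes when $\bar z=z^\circ$, so its norm is at most $C\varepsilon_m$. Also $\|z-z^*(x_k)\|_\infty\le C\kappa\le\kappa_1$ for small $\kappa$. Lemma~\ref{lmm:reg}(c), applied at $x_k$, now gives
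\[
\|z-z^*(x_k)\|_\infty\le C\big(\varepsilon_m+\|\rho_J\|_\infty\big).
\]
Halving preserves the value of a trajectory at $t=0$. Thus $z(0)$ is exactly the value from which $u_k$ is computed, and
\begin{equation}\label{eq:dk}
|d_k|\le C\big(\varepsilon_m+\|\rho_J\|_\infty\big).
\end{equation}

\emph{Step 4: collecting coefficients.} The increment $\Delta x_{k-i}$ occurs in $s_j$ only if $i<2^{j+2}$. Its coefficient in $\sum_j2^{-j}s_j$ is therefore at most $8/i$, and is zero if $Khi\ge4$. In both cases it is at most $C2^{-Khi}/i$.

Since $m>Khk-4$, the coefficient of $|\Delta x_{k-i}|$ in \eqref{eq:top} is at most
\[
Ch4^{-Khi}=\frac C{Ki}\,(Khi)\,4^{-Khi}\le\frac{C\,2^{-Khi}}{Ki},
\]
and that of $e_0$ is at most $Ch2^{-Khk}$. Substituting \eqref{eq:top} and \eqref{eq:rho} into \eqref{eq:dk} proves \eqref{eq:main}. The bound on the gain follows from
\begin{equation}\label{eq:harm}
\sum_{i\ge1}\frac{2^{-Khi/2}}i=-\ln\big(1-2^{-Kh/2}\big)\le C\log N .
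\end{equation}
Increasing $K_*$ if necessary ensures $\kappa K_*\ge1$.
\end{proof}

\section{ISS properties of suboptimal MPC}\label{ss:cl}

We now connect the HH method to the plant. As in \cite{sspc}, the error $d$ acts as a disturbance on the ideal loop, which in turn drives the optimizer through $\Delta x$. For the ideal loop we use a Lyapunov hypothesis of the type in \cite{zanelli}.

\begin{ass}\label{ass:lyap}
We have $f(0)=0$ and $k_{mpc}(0)=0$. There are constants $\mu,\bar V>0$ and an $L$-Lipschitz function $V:\reals^{n_x}\to\reals$, with $V(0)=0$ and $|x|\le LV(x)$, such that $\Omega=\{x\mid V(x)\le\bar V\}\subseteq X$ and, for all $x\in\Omega$,
\[
V\big(x+h(f(x)+B(x)k_{mpc}(x))\big)\le(1-\mu h)V(x).
\]
\end{ass}

\begin{thm}\label{thm:cl}
Let Assumptions~\ref{ass:smooth}--\ref{ass:lyap} hold, and let \eqref{eq:plant} be controlled by the HH method. There are constants $N^*,K^*,\kappa^*,C>0$ with the following property. Suppose $N\ge N^*$, $K^*\le K\le N$, $x_0\in\Omega$, $e_0\le\kappa^*$, and $|\omega_k|\le\bar\omega\le\kappa^*$ for all $k$. Then $x_k\in\Omega$ and $u_k\in U$ for all $k$, and
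\[
|x_k|\le C\phi_k,\qquad |d_k|\le Ch\big(2^{-Khk}e_0+\gamma\phi_k\big),
\]
where $\gamma=\log^3N/K$ and
\[
\phi_k=\exp(-\mu hk/2)\,\big(|x_0|+he_0\big)+\bar\omega .
\]
\end{thm}

\begin{proof}
Let $C_1$ bound $|f(x)+B(x)(k_{mpc}(x)+d)+\omega|$ over $x\in\Omega$ and $|d|,|\omega|\le1$. Take $K^*\ge\max(K_*,C_1/\kappa,\mu/\ln2)$, $\kappa^*\le\min(\kappa,1)$ and $N^*\ge\mu$. Whenever $x_k\in\Omega$, we have
\begin{gather}
V(x_{k+1})\le(1-\mu h)V(x_k)+Ch(|d_k|+\bar\omega),\label{eq:V}\\
|\Delta x_k|\le Ch\big(V(x_k)+|d_k|+\bar\omega\big).\label{eq:dx}
\end{gather}

Suppose that $x_0,\ldots,x_k\in\Omega$ and that $|\Delta x_i|\le C_1h$ for $i<k$. The method is causal, so Theorem~\ref{thm:iss} applies up to time $k$ and gives $|d_k|\le Ch\log^3N$. For large $N^*$ and small $\kappa^*$ it follows that $|d_k|\le1$, and that the last term of \eqref{eq:V} is at most $\mu h\bar V$. Hence $|\Delta x_k|\le C_1h$ and $x_{k+1}\in\Omega$. By induction, the state remains in $\Omega$ and \eqref{eq:main} holds for all $k$.

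We may assume $\bar\omega>0$, since the case $\bar\omega=0$ follows by taking a limit. For a fixed final time $n$, let
\[
\mathcal V=\max_{k\le n}V(x_k)/\phi_k,\qquad \mathcal D=\max_{k\le n}|d_k|/\phi_k .
\]
Note that $\phi_{k-i}\le\exp(\mu hi/2)\,\phi_k\le2^{Khi/2}\phi_k$. Iterating \eqref{eq:V} and using the first of these inequalities gives
\[
\mathcal V\le C(1+\mathcal D).
\]
Substituting \eqref{eq:dx} into \eqref{eq:main}, and using the second inequality together with \eqref{eq:harm}, gives
\begin{equation}\label{eq:loop}
|d_k|\le Ch2^{-Khk}e_0+Ch\gamma(1+\mathcal V+\mathcal D)\phi_k,\quad k\le n .
\end{equation}
Therefore $\mathcal D\le C+Ch\gamma(1+\mathcal D)$. Since $h\gamma\le\log^3N/N$, the small gain condition $Ch\gamma\le1/2$ holds for large $N^*$. Thus $\mathcal V$ and $\mathcal D$ are bounded by a constant independent of $n$. The claims follow from $|x|\le LV(x)$ and \eqref{eq:loop}.
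\end{proof}

With $K$ fixed, the theorem gives robust exponential stability on all of $\Omega$, and a control error $O(h\log^3N)$, at $O(\log^2N)$ operations per sample. With $K$ of order $\log^3N$, the error is $O(h)$ and the cost is $O(\log^5N)$.

\section{A worst-case example}\label{ss:low}

This section shows that the trade-off in Theorem~\ref{thm:iss} can be improved by at most logarithmic factors. The proof hides small bumps along a predicted trajectory. This is a standard device in information-based complexity, used for instance for parametric integration \cite{heinrich}.

Let $n=n_x\ge2$, and let $\mathbf e_1,\mathbf e_2$ be the first two coordinate vectors. Take
\[
f=\mathbf e_1,\quad B=\mathbf e_2,\quad U=[-1,1],\quad V_f=0,
\]
with $X=[0,1]^n$ and no state constraints. Let $\mathcal Q$ be the set of smooth costs $q$ whose derivatives of orders $0$ to $3$ have norm at most $1/2$. For $q\in\mathcal Q$, the reduced cost is $\frac12$-strongly convex in $\|\cdot\|_2$, its gradient is $\frac12$-Lipschitz in $x$, and $|p_i|\le\frac12$. Assumptions~\ref{ass:smooth} and \ref{ass:reg} therefore hold uniformly in $q$ and $N$.

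A \emph{query} returns $q$ and all of its derivatives at one point. A compensator may know everything about the problem except $q$, and its other computations are not counted.

\begin{thm}\label{thm:low}
There is $c>0$, depending only on $n$, with the following property. Let $1\le W\le cN$. Consider a deterministic compensator that makes at most $N^{n/2}$ queries before time zero and at most $W$ queries in each sample. Then there are $q\in\mathcal Q$ and a sequence $x_k\in X$ with $|\Delta x_k|\le h$ such that, although $e_0=0$,
\[
\max_k|d_k|\ge ch/W .
\]
In particular, its worst-case gain is at least $c/W$.
\end{thm}

\begin{proof}
Fix $\psi\in\mathcal Q$ with compact support in $(-\frac12,\frac12)^n$ such that $\partial_2\psi(t\mathbf e_1)\ge0$ for all $t$, and $\partial_2\psi(t\mathbf e_1)\ge c_0>0$ for $|t|\le\frac14$. A small multiple of the second coordinate times a cutoff function will do. Let $a=\max(4n,4/c_0)$ and $m=\lceil a\sqrt{WN}\rceil$. If $c\le1/(16a^2)$, then $m\le2a\sqrt{WN}\le N/2$.

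Divide $X$ into $m^n$ open cubes of side $1/m$. They form $m^{n-1}$ columns parallel to $\mathbf e_1$. Start at $x_0=0$ and visit the centres of the bases of all columns, passing from each to a neighbouring one in steps of length at most $h$. The state then stays constant. The tour takes at most $3\sqrt n\,Nm^{n-2}$ samples.

Run the compensator on this sequence with $q=0$ and $w_{\rm init}=0$. By the end of the tour it has made at most
\[
N^{n/2}+3\sqrt n\,WNm^{n-2}\le m^n/2
\]
queries. Hence some column has at least $m/2$ cubes that contain no query. Let $\mathcal C$ be the set of their centres, and let $k$ be the time at which the base of this column is visited. Define
\[
\tilde q(\xi)=m^{-3}\sum_{b\in\mathcal C}\psi\big(m(\xi-b)\big).
\]
Then $\tilde q\in\mathcal Q$, and $\tilde q$ vanishes near every query. It also vanishes near the ray $\{t\mathbf e_1\}$, so $w_{\rm init}=0$ is exact at $x_0$ for both costs. The compensator therefore outputs the same $u_k$ for $q=0$ and for $q=\tilde q$.

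For $q=0$ we have $k_{mpc}(x_k)=0$. For $q=\tilde q$, the bound $|\nabla\tilde q|\le1/(2m^2)$ and \eqref{eq:kkt} give $|u_i^*|\le|p_i^*|\le1/(2m^2)$. So no input saturates, and $\xi_i^*$ is within $1/(2m^2)$ of $x_k+ih\mathbf e_1$. Using $\|\nabla^2\tilde q\|\le1/(2m)$,
\begin{align*}
-k_{mpc}(x_k)&=h\sum_{i=1}^{N-1}\partial_2\tilde q(\xi_i^*)\\
&\ge h\sum_{i=1}^{N-1}\partial_2\tilde q(x_k+ih\mathbf e_1)-\frac1{4m^3}.
\end{align*}
All terms of the last sum are nonnegative. Each cube with centre in $\mathcal C$ contributes at least $N/(4m)$ terms of size at least $c_0/m^2$. Thus
\[
-k_{mpc}(x_k)\ge\frac{c_0}{8m^2}-\frac1{4m^3}\ge\frac{c_0}{16m^2}.
\]
For one of the two costs, $|d_k|\ge c_0/(32m^2)\ge c_0h/(128a^2W)$.
\end{proof}

The sequences used here are admissible in Theorem~\ref{thm:iss}. For $n\ge3$ and large $N$, the preprocessing allowance also covers the initialization of the HH method. In the range of budgets covered by both theorems, the best product of gain and work thus lies between a constant and $O(\log^5N)$.

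Theorem~\ref{thm:low} also shows when full iterations are justified. A guaranteed error of order $h^2$ requires order $N$ evaluations per sample, which is the cost of a Newton step as in \cite{sspc}. The theorem concerns tracking the ideal law and is not a lower bound for stabilization alone.

\section{Conclusions}

A full optimizer iteration per sample is not needed to track an input constrained MPC law on a fine grid. For problems of the form \eqref{eq:ocp}, near a coercive Lipschitz solution branch, the horizon halving method attains a gain independent of $N$ with polylogarithmic work per sample, regardless of active set changes. Its trade-off between gain and work is optimal up to logarithms for deterministic methods in the evaluation model, and it preserves exponential stability under a Lyapunov condition. The constants may grow exponentially with the duration of the horizon, and the method has not been tested numerically. Hard state constraints, coupled input constraints and the exact power of the logarithm remain open.

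\begin{thebibliography}{99}

\bibitem{rawlings} J. B. Rawlings, D. Q. Mayne, and M. Diehl, \emph{Model Predictive Control: Theory, Computation, and Design}, 2nd ed. Nob Hill, 2017.

\bibitem{sspc} D. Liao-McPherson, M. M. Nicotra, and I. V. Kolmanovsky, ``A semismooth predictor corrector method for suboptimal model predictive control,'' in \emph{European Control Conference}, 2019. arXiv:1905.02684.

\bibitem{graichen} K. Graichen and A. Kugi, ``Stability and incremental improvement of suboptimal MPC without terminal constraints,'' \emph{IEEE Trans. Automatic Control}, vol. 55, 2010.

\bibitem{rti} M. Diehl, H. G. Bock, and J. P. Schl\"oder, ``A real-time iteration scheme for nonlinear optimization in optimal feedback control,'' \emph{SIAM J. Control Optim.}, vol. 43, 2005.

\bibitem{tdo} D. Liao-McPherson, M. M. Nicotra, and I. Kolmanovsky, ``Time-distributed optimization for real-time model predictive control: Stability, robustness, and constraint satisfaction,'' \emph{Automatica}, vol. 117, 2020.

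\bibitem{zanelli} A. Zanelli, Q. Tran-Dinh, and M. Diehl, ``A Lyapunov function for the combined system-optimizer dynamics in inexact model predictive control,'' \emph{Automatica}, vol. 134, 2021.

\bibitem{digregorio} S. Di Gregorio, G. Carnevale, and G. Notarstefano, ``Suboptimal and reduced-order MPC via timescale separation,'' arXiv:2606.24641, 2026.

\bibitem{bock} H. G. Bock, M. Diehl, E. Kostina, and J. P. Schl\"oder, ``Constrained optimal feedback control of systems governed by large differential algebraic equations,'' in \emph{Real-Time PDE-Constrained Optimization}. SIAM, 2007.

\bibitem{frey} J. Frey, A. Nurkanovi\'c, and M. Diehl, ``Advanced-step real-time iterations with four levels -- new error bounds and fast implementation in acados,'' arXiv:2403.07101, 2024.

\bibitem{shin} S. Shin and V. M. Zavala, ``Diffusing-horizon model predictive control,'' arXiv:2002.08556, 2020.

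\bibitem{nielsen} I. Nielsen and D. Axehill, ``A parallel structure exploiting factorization algorithm with applications to model predictive control,'' in \emph{IEEE Conference on Decision and Control}, 2015.

\bibitem{brandt} A. Brandt, ``Multi-level adaptive solutions to boundary-value problems,'' \emph{Math. Comp.}, vol. 31, 1977.

\bibitem{nash} S. G. Nash, ``A multigrid approach to discretized optimization problems,'' \emph{Optim. Methods Softw.}, vol. 14, 2000.

\bibitem{overmars} M. H. Overmars and J. van Leeuwen, ``Worst-case optimal insertion and deletion methods for decomposable searching problems,'' \emph{Inform. Process. Lett.}, vol. 12, 1981.

\bibitem{dontchev} A. L. Dontchev and W. W. Hager, ``Lipschitzian stability in nonlinear control and optimization,'' \emph{SIAM J. Control Optim.}, vol. 31, 1993.

\bibitem{jiang} Z.-P. Jiang and Y. Wang, ``Input-to-state stability for discrete-time nonlinear systems,'' \emph{Automatica}, vol. 37, 2001.

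\bibitem{abn} C. Aistleitner, D. Bilyk, and A. Nikolov, ``Tusn\'ady's problem, the transference principle, and non-uniform QMC sampling,'' arXiv:1703.06127, 2017.

\bibitem{bansal} N. Bansal and A. Nikolov, ``Discrepancy theory: An algorithmic and geometric perspective,'' arXiv:2608.00140, 2026.

\bibitem{heinrich} S. Heinrich and E. Sindambiwe, ``Monte Carlo complexity of parametric integration,'' \emph{J. Complexity}, vol. 15, 1999.

\end{thebibliography}

\appendix

\textbf{Proof of Lemma~\ref{lmm:reg}:} We take $\kappa_0\le1$ throughout.

(a) Suppose that $z=r+A_MF(z,w)$ and $z'=r'+A_MF(z',w')$, that $z$ and $z'$ are bounded by $L+1$, and that $w$ and $w'$ are within $1$ of $w^\circ$ in $L^2$. Pointwise,
\[
|F(z,w)-F(z',w')|\le C(1+|w|)|z-z'|+C|w-w'| .
\]
As functions of $z$, the three blocks of $F$ depend only on $\xi$, on $(\xi,p)$ and on $\zeta$, respectively. Apply the discrete Gronwall inequality over the $M$ cells, forward for $\xi$ and $\zeta$ and then backward for $p$. Since $\|w\|_1\le C$, this gives
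\begin{equation}\label{eq:gron}
\|z-z'\|_\infty\le C\big(\|r-r'\|_\infty+\|w-w'\|_1\big).
\end{equation}

The estimate on each cell needs the bound $L+1$ only for values computed earlier in the recursion. We may therefore apply it inductively with $(z',w')=(z^\circ,w^\circ)$ and
\[
r'=Ex^\circ+(A_N-A_M)F(z^\circ,w^\circ).
\]
By \eqref{eq:A2}, for small $\kappa_0$ and large $M_0$ we obtain
\begin{equation}\label{eq:close}
\|Z_M(r,w)-z^\circ\|_\infty\le C(\kappa_0+1/M)\le1 .
\end{equation}
Thus the bound $L+1$ holds, and (a) follows from \eqref{eq:gron}.

(b) Let $G_M(r,w)=w-\sigma(Z_M(r,w))$. At the state $x^\circ$, the adjoint formula for the gradient of \eqref{eq:lag} gives
\[
G_N(Ex^\circ,\cdot)=h^{-1}(\nabla_u\mathcal L,-\nabla_\lambda\mathcal L).
\]
The off-diagonal blocks of its derivative cancel in the quadratic form, and $-\nabla^2_{\lambda\lambda}\mathcal L=hI$. Hence, in the $L^2$ inner product,
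\begin{equation}\label{eq:mono}
\langle v,D_wG_N(Ex^\circ,w^\circ)v\rangle\ge\theta\|v\|_2^2 .
\end{equation}

With $z=Z_M(r,w)$, we have
\[
D_wG_M(r,w)=I-\sigma'(z)\big(I-A_MF_z(z,w)\big)^{-1}A_MF_1(z).
\]
The Gronwall argument above bounds the inverse by $C$ as an operator on $L^\infty$. Set $\epsilon=\kappa_0+M^{-1/2}$. From \eqref{eq:A1}, \eqref{eq:A2} and \eqref{eq:close},
\begin{align*}
\|A_MF_z(z,w)v-A_NF_z(z^\circ,w^\circ)v\|_\infty&\le C\epsilon\|v\|_\infty,\\
\|A_MF_1(z)v-A_NF_1(z^\circ)v\|_\infty&\le C\epsilon\|v\|_2,\\
\|\sigma'(z)-\sigma'(z^\circ)\|_\infty&\le C\epsilon .
\end{align*}
By the resolvent identity, $D_wG_M(r,w)$ differs from $D_wG_N(Ex^\circ,w^\circ)$ by at most $C\epsilon$ as an operator on $L^2$. Choose $\kappa_0$ and $M_0$ so that this is at most $\theta/2$.

By \eqref{eq:mono}, $G_M(r,\cdot)$ is then strongly monotone with modulus $\theta/2$ on the ball of radius $\kappa_0$ about $w^\circ$. It is also Lipschitz there, with some constant $C_2\ge1$. Since $\Pi$ is nonexpansive, (b) holds with $\alpha=\theta/(2C_2^2)$ and $\beta^2=1-\theta^2/(4C_2^2)$.

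(c) Let $w=\Pi\sigma(z)$ and $\rho=z-Ex^\circ-A_NF(z,w)$. Both $\|w-w^\circ\|_2$ and $\|\rho\|_\infty$ are at most $C\kappa_1$, which is at most $\kappa_0$ for small $\kappa_1$. Since $z=Z_N(Ex^\circ+\rho,w)$, the function $w$ is a fixed point of $T_{N,Ex^\circ+\rho,0}$. Likewise, $w^\circ$ is a fixed point of $T_{N,Ex^\circ,0}$. By (a) and (b),
\[
\|w-w^\circ\|_2\le\beta\|w-w^\circ\|_2+C\|\rho\|_\infty .
\]
Hence $\|w-w^\circ\|_2\le C\|\rho\|_\infty$, and (a) gives $\|z-z^\circ\|_\infty\le C\|\rho\|_\infty$. \hfill$\square$

\end{document}
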